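# One Sampler for All Analyses: Stochastic Imputations That Match Every Regression Imputer

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one stochastic imputation method can be as accurate, for every function of a missing response, as a regression method tuned for that function alone. We show that it can, up to an additive error, and we determine this error. Our method, ReconSampler, turns any collection of mutually incompatible regression estimates into one conditional distribution by solving convex quadratic programs. Simultaneously for all functions in the unit balls of given reproducing kernel Hilbert spaces, it matches the best estimate for each function, with leading constant one. Up to logarithmic terms, the additive error is $D_n/n$, where $D_n$ is a dimension determined by the kernel. No assumption is made on the data distribution. For every bounded kernel, we prove that an error of order $D_n/n$ is unavoidable, even when the only competitors are two nearest-neighbour samplers. When data are missing at random, a single imputed dataset satisfies a doubly robust error bound for all the analyses at once.

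## 1 Introduction

An imputed dataset is rarely used for only one purpose. One user computes a mean, another a tail probability, and a third a regression coefficient, and each would have modelled the missing values differently. Serving all of them with the same imputations is the original aim of multiple imputation (Rubin, 1987). The mismatch between the imputer's and the analysts' models is its best-known difficulty (Meng, 1994).

kNNSampler (Pashmchi, Benoit and Kanagawa, 2025) fills in a missing response by copying the response of a donor drawn at random from the $k$ nearest observed units. Its authors bounded the squared maximum mean discrepancy (MMD) between the donor distribution and the true conditional distribution. Up to a logarithm, their rate is $n^{-2/(2+d)}$, where $d$ is the intrinsic dimension of the covariates. They left open how to choose the distance, how to choose $k$ by a distributional criterion, and how the imputation error affects later analyses.

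These questions share an obstacle: the right distance and the right $k$ depend on the analysis. In the noisy ring example of that paper, the conditional mean of $y$ is zero, so $k=n$ estimates it at the parametric rate. The conditional mean of $y^2$ requires small neighbourhoods. With many covariates, the location of a response may depend on one covariate and its spread on another.

One could fit a separate regression for each analysis. These regressions are generally not the moments of any distribution, so nothing can be sampled from them. The classical remedies are projection onto the set of valid moments (de Finetti, 1974; van Erven and Cugliari, 2015) and monotone rearrangement (Chernozhukov et al., 2009). Both reduce a total error, but they may do so by moving error from a poor regression into a good one. Rates for conditional mean embeddings (Li et al., 2022) and for nonparametric imputation (Zou et al., 2026) likewise concern one overall distance.

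This paper determines how much each individual analysis must lose when all analyses share one sampler. Our contributions are as follows.

- We construct a sampler that matches every given regression estimate on every function in the unit ball of its reproducing kernel Hilbert space (RKHS). The leading constant is one, the bound holds with high probability, and the additive error is $O((D_n\ln n+\ln J)/n)$ for $J$ estimates (Theorem 1). For a finite set of donor values, the algorithm runs in polynomial time.
- For every bounded kernel, every sampler must lose order $D_n/n$ (Theorem 2). The two bounds differ by at most a logarithm. For the kernel of the energy distance on an interval, both are of order $n^{-2/3}$.
- Applied to kNNSampler, the method removes the need to choose one distance and one $k$. Each analysis attains the rate given by its own best distance and its own intrinsic dimension (Corollary 1).
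- Under missingness at random, plain averages over one imputed dataset are doubly robust, simultaneously for all analyses (Theorem 3).

The closest earlier work is in online prediction. Chernov and Vovk (2009) and Chernov et al. (2010) showed that one forecaster can have constant regret against finitely many experts, each scored by its own loss. For finitely many scalar analyses, the online part of our argument is essentially their result, with a projection in place of their fixed-point argument. Extending it to an RKHS ball by covering would require a number of experts exponential in the metric entropy. Farina and Perdomo (2026) handle RKHS classes of tests efficiently, at the rate $n^{-1/2}$. In forecast reconciliation, Wickramasuriya et al. (2019) give an optimal linear rule for unbiased forecasts, linear equality constraints and a known error covariance. What is new here is the fast rate over entire RKHS balls for a valid probability distribution, its attainment by convex optimization, and the matching lower bound.

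Section 2 presents the method and Section 3 the results. Section 4 discusses limitations. The proofs are in the appendices.

## 2 Proposed Approach

Section 2.1 fixes the notation, Section 2.2 explains why tuning kNNSampler is not enough, and Section 2.3 defines ReconSampler.

### 2.1 Setting

Let $\mathcal X$ and $\mathcal Y$ be measurable spaces. We observe i.i.d. pairs $(x_1,y_1),\dots,(x_n,y_n)$ from $P(y|x)P(x)$. Independently, $m$ i.i.d. pairs $(\tilde x_i,\tilde y_i)$ are drawn from $P(y|x)Q(x)$, and their responses are missing. This is the missing-at-random setting of Pashmchi et al. (2025). A *sampler* is a conditional distribution $\hat P(y|x)$. It imputes $\hat y_i\sim\hat P(\cdot|\tilde x_i)$, independently across units.

We are given $J$ *candidates*. Candidate $j$ consists of a separable Hilbert space $\mathcal H_j$, a measurable feature map $\Phi_j:\mathcal X\times\mathcal Y\to\mathcal H_j$, and a measurable estimate $g_j:\mathcal X\to\mathcal H_j$ of the conditional mean embedding
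$$
\theta_j(x):=\int\Phi_j(x,y)\,dP(y|x).
$$
The candidates are fixed, or are fitted on separate data on which we condition. Different candidates may share a feature map.

An *analysis* is an element $f\in\mathcal H_j$, identified with the function $f(x,y)=\langle f,\Phi_j(x,y)\rangle$. The error of an estimate $g$ on this analysis and its total error are
$$
R_j(g,f):=\int\langle f,g(x)-\theta_j(x)\rangle^2\,dP(x),\qquad R_j(g):=\int\|g(x)-\theta_j(x)\|^2\,dP(x).
$$
For a sampler, $R_j(\hat P,f)$ and $R_j(\hat P)$ denote these errors with $g(x)=\int\Phi_j(x,y)\,d\hat P(y|x)$. Thus $R_j(\hat P)$ is the mean squared MMD between $\hat P(\cdot|x)$ and $P(\cdot|x)$. We drop the subscript when the feature map is clear.

There are two main examples. If $\mathcal H_j=\mathbb R$, then $g_j$ is any regression estimate for one statistic, such as a lasso fit or a neural network. If $\Phi_j(x,y)=\Phi(y)$ is the feature map of a kernel, then $g_j$ may be the mean embedding of kNNSampler with some distance and some $k$.

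### 2.2 Issue with kNNSampler and Response-Blind Samplers

Call a sampler *response-blind* if it selects donor $i$ with a probability that depends only on $x,x_1,\dots,x_n$. kNNSampler is response-blind for any fixed distance and $k$. Such samplers suffer from the curse of dimensionality even when every analysis is a one-dimensional problem.

**Proposition 1.** *Let $x$ be uniform on $[0,1]^p$. Let $y\in\{0,1\}^p$ have conditionally independent coordinates with $\Pr(y^{(l)}=1\mid x)=\theta^{(l)}(x^{(l)})$. For every response-blind sampler and every $n\ge2$, there are 1-Lipschitz functions $\theta^{(1)},\dots,\theta^{(p)}$ such that*
$$
\max_l\ \mathbb E\,R(\hat P,y^{(l)})\ge c_p\,n^{-2/(2+p)},
$$
*where $c_p>0$ depends only on $p$.*

In this example, kNN regression of $y^{(l)}$ on $x^{(l)}$ has error $O(n^{-2/3})$. To match it for every $l$, the donor probabilities must use the donors' responses.

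Projection with fixed weights does not solve the problem either. Suppose that three category probabilities all equal $1/3$, that two are estimated exactly, and that the third estimate is too large by $0.3$. Euclidean projection onto the simplex introduces an error of $0.1$ into each exact estimate. The metric of the projection therefore has to be learned.

### 2.3 ReconSampler

The sampler draws from a countable set $\mathcal Y_0\subset\mathcal Y$, such as a set of donor values. Each candidate has an integer parameter $a_j\ge2$, chosen in Section 3.2, and a measurable function $v_j:\mathcal X\to[0,1]$. The function $v_j$ matters only for Theorem 3. For a self-adjoint operator $A$, let $\max(A,I)$ be the operator obtained by raising all spectral values below $1$ to $1$.

**Algorithm 1: ReconSampler**

Set $\eta=1/40$. For each $j$, initialize $\alpha_j=\beta_j=\gamma_j=1$, $U_j=a_jI$ and $Z_j=0\in\mathcal H_j$. For $t=1,\dots,n$, do the following.

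1. For a covariate $x$ and a distribution $\pi$ on $\mathcal Y_0$, write $\mu_j=\int\Phi_j(x,y)\,d\pi(y)$ and $h_j=g_j(x)-\mu_j$. Define $P_t(\cdot|x)$ to be a distribution $\pi$ that minimizes
$$
\sum_{j=1}^J\left[\eta\,\big\langle h_j,(\alpha_jU_j^{-1}+\beta_jI)h_j\big\rangle-\gamma_j\frac{v_j(x)\langle Z_j,\mu_j\rangle}{2(n+t)}\right]\tag{1}
$$
to the accuracy specified in (3) below.

2. At $(x,y)=(x_t,y_t)$, with $\pi=P_t(\cdot|x)$, compute $e_j=\Phi_j(x,y)-\mu_j$ and
$$
u_j=2\eta\langle e_j,U_j^{-1}h_j\rangle,\qquad u_j'=2\eta\langle e_j,h_j\rangle,\qquad u_j''=\frac{v_j(x)\langle Z_j,e_j\rangle}{2(n+t)}.\tag{2}
$$

3. Multiply $\alpha_j,\beta_j,\gamma_j$ by $1+u_j$, $1+u_j'$, $1+u_j''$, respectively, and update
$$
U_j\leftarrow\max\!\Big(U_j-\eta\big(e_j\otimes h_j+h_j\otimes e_j-\tfrac12h_j\otimes h_j\big),\,I\Big),\qquad Z_j\leftarrow Z_j+v_j(x_t)e_j.
$$

Output $\hat P=\frac1n\sum_{t=1}^nP_t$.

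To impute at $\tilde x$, draw $t$ uniformly, solve (1) with the state stored at round $t$, and sample from the solution.

The quadratic term in (1) projects the candidates onto the moments of a single distribution. The weights $\alpha_j$ and $\beta_j$ grow when moving towards $g_j$ would have improved the prediction. The operator $U_j^{-1}$ records the directions in which this has happened. The linear term corrects accumulated bias.

**Computation.** The accuracy required in step 1 is that, for every $x$ and $y$, the quantities (2) satisfy
$$
\sum_j(\alpha_ju_j+\beta_ju_j'+\gamma_ju_j'')\le\frac1n\sum_j(\alpha_j+\beta_j+\gamma_j).\tag{3}
$$
The supremum over $y$ of the left side is the Frank–Wolfe gap of the convex quadratic function (1). After division by the total weight, this function has curvature constant at most $1$ under Assumption 1 below. If $\mathcal Y_0$ is finite, $O(n)$ Frank–Wolfe iterations therefore suffice (Jaggi, 2013, Theorem 2).

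The operator $U_j-a_jI$ has rank at most $2t$, so everything can be computed from inner products. The method uses a number of arithmetic operations and matrix diagonalizations that is polynomial in $n$, $J$ and $|\mathcal Y_0|$.

## 3 Theory

We state the assumptions, define the quantity that governs the additive error, and then give the bounds.

### 3.1 Assumptions

Neither assumption restricts the data distribution.

**Assumption 1.** *For each $j$, the values of $\Phi_j$ and $g_j$ lie in a closed convex set $\mathcal C_j\subset\mathcal H_j$ of diameter at most $1$.*

For bounded features and estimates, this is a normalization. If $g_j$ is the embedding of a sampler, $\mathcal C_j$ can be the closed convex hull of the feature vectors.

**Assumption 2.** *For every $(x,y)$, the vector $(\Phi_j(x,y))_{j\le J}$ lies in the closure of $\{(\Phi_j(x,y'))_{j\le J}:y'\in\mathcal Y_0\}$.*

A countable set $\mathcal Y_0$ with this property exists if the features do not depend on $x$. It also exists if they are continuous in $y$ on a separable metric space.

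### 3.2 Dimension of a Family of Analyses

For a set $\mathcal C$ as in Assumption 1, let
$$
\rho_D:=\inf_A\sup_{z\in\mathcal C}\operatorname{dist}(z,A),\qquad D_n:=\min\{D\ge1:\rho_D\le D/\sqrt n\},
$$
where $A$ ranges over affine subspaces of dimension at most $D$. The upper bound uses a closely related quantity, a version of the maximal information gain (Srinivas et al., 2010):
$$
\Gamma:=\min_{a\in\{2,3,\dots\}}\left\{a+\sup_\nu\ln\det\Big(I+\frac na\int z\otimes z\,d\nu(z)\Big)\right\}.\tag{4}
$$
Here $\nu$ ranges over probability measures on $\mathcal C-\mathcal C$, and $\det$ is the Fredholm determinant. We write $\Gamma_j$ for this quantity when $\mathcal C=\mathcal C_j$, and take $a_j$ to be a minimizer. Any other $a_j\ge2$ may be used if $\Gamma_j$ is replaced by the corresponding value in braces.

**Lemma 1.** *We have $\Gamma\le D_n(4+\ln(1+n))$ and $\Gamma\le2\sqrt n+2$. If $\rho_D\asymp D^{-r}$ for some $r>0$, then $\Gamma=O(D_n)$ and $D_n\asymp n^{1/(2+2r)}$.*

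For a scalar analysis, $D_n=1$. For the Gaussian kernel on $[0,1]$, truncating the feature map $e^{-y^2/2}(y^i/\sqrt{i!})_{i\ge0}$ gives $D_n=O(\ln n)$.

The *energy features* are $\Phi(y)=\mathbf 1_{[0,y]}\in L^2[0,1]$. Their MMD is the energy distance, up to a constant factor. Their unit ball contains every 1-Lipschitz function on $[0,1]$, up to an additive constant. A uniform grid gives $\rho_D\le D^{-1/2}$. For uniform $y$, the covariance of $\Phi(y)$ is that of the Brownian bridge, so $\rho_D^2\ge\sum_{i>D}(\pi i)^{-2}$. Hence $D_n\asymp n^{1/3}$ and $\Gamma=O(n^{1/3})$.

### 3.3 Error Bounds and Convergence Rates

Our main result is proved in Appendix A.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\hat P$ be the output of Algorithm 1. Let $0<\delta<1$, and put*
$$
L:=\ln(12J/\delta),\qquad\Delta_j:=\frac{160(\Gamma_j+L)}n.
$$
*With probability at least $1-\delta$, the following hold simultaneously for all $j$ and all $f\in\mathcal H_j$:*
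$$
R_j(\hat P,f)\le R_j(g_j,f)+\Delta_j\|f\|^2,\tag{5}
$$
$$
R_j(\hat P)\le R_j(g_j)+\frac{80L}n.\tag{6}
$$

**Comparison with model selection.** Suppose that the candidates share a feature map. Inequality (6) matches the best candidate in MMD, which is the goal of selecting $k$ and the distance by a distributional criterion. Inequality (5) allows a different best candidate for each $f$. It says that the error covariance operator of $\hat P$ lies below that of every candidate, up to $\Delta_jI$.

**Dependence on the covariates.** For features of the response alone, with samplers as candidates, $\Delta_j$ does not depend on the covariate space. Whatever sparsity or smoothness a candidate exploits for a particular $f$ is inherited by $\hat P$. In the example of Proposition 1, scalar kNN candidates give error $O(n^{-2/3}+n^{-1}\ln p)$ for every coordinate.

**A hot deck with an intrinsic dimension for each analysis.** Suppose that $\mathcal Y=[0,1]$, that $2n$ pairs are observed, and that $M$ distances on $\mathcal X$ are available. Pseudometrics that use only some covariates are allowed.

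Use the first $n$ pairs to build kNNSampler for each distance and each $k\le n$, with the energy features. Let $\mathcal Y_0$ be the set of their responses. Round the other $n$ responses to the nearest element of $\mathcal Y_0$, and run Algorithm 1 on those pairs. Every imputation is then an observed response.

**Corollary 1.** *Let $f:[0,1]\to\mathbb R$ be 1-Lipschitz. Suppose that, for one of the $M$ distances:*

- *$\mathcal X$ has diameter at most $1$;*
- *for some $c>0$ and $d\ge1$, we have $P(B(x,r))\ge cr^d$ for $P$-almost every $x$ and all $r\le1$;*
- *the map $x\mapsto\mathbb E[f(y)|x]$ is $\lambda$-Lipschitz.*

*Then the hot deck above satisfies*
$$
\mathbb E\,R(\hat P,f)\le C\Big(n^{-2/(2+d)}+\frac{\ln M}n\Big),
$$
*where $C$ depends only on $c$, $d$ and $\lambda$.*

The hot deck does not depend on $f$, while the distance and the constants $c,d,\lambda$ may. Nothing is required of the rest of the conditional distribution. The bound of Pashmchi et al. (2025) requires the entire conditional distribution to be Lipschitz for one distance, and gives all analyses the rate of that distance.

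### 3.4 Lower Bound

The additive error in (5) is necessary for every kernel. The proof is in Appendix B.

**Theorem 2.** *Let $\Phi:\mathcal Y\to\mathcal H$ be any feature map whose range has diameter $1$, and let $\mathcal C$ be the closed convex hull of its range. Let $n\ge4$ and $1\le D<D_n$. There is a list of at most $2^{D+1}$ pairs $(f,k)$, with $\|f\|\le1$ and $k\in\{\lfloor n/(2D)\rfloor,n\}$, that has the following property.*

*For every rule that builds a sampler $\hat P$ from $2n$ observations, there are a distribution on $\mathbb R\times\mathcal Y$ and a pair $(f,k)$ in the list such that*
$$
\mathbb E\,R(\hat P,f)\ge2^{-20}\frac Dn,\qquad\text{whereas}\qquad\mathbb E\,R(\hat P_k,f)\le\frac1n.
$$
*Here $\hat P_k$ is kNNSampler built from the first $n$ observations, with distance ties broken at random.*

**Sharpness in the dimension.** Take $D=D_n-1$. Suppose that an inequality $R(\hat P,f)\le C\,R(\hat P_k,f)+\Delta$ holds in expectation for all distributions, all $\|f\|\le1$ and both values of $k$. Then
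$$
\Delta\ge\frac{2^{-20}(D_n-1)-C}n.
$$
Thus, whenever $D_n\to\infty$, Theorem 1 is optimal up to a factor $\ln n$, even if any fixed leading constant is allowed. If $\rho_D\asymp D^{-r}$, it is optimal up to a constant. For the energy features, the optimal additive error is of order $n^{-2/3}$.

**Sharpness in the number of candidates.** For $\Phi(i)=e_i/\sqrt2\in\ell^2$, $i\in\mathbb N$, we have $D_n\asymp\sqrt n$. Treat each pair in the list as a scalar candidate. This shows that the term $(\ln J)/n$ is also necessary, for $\ln J$ up to order $\sqrt n$.

### 3.5 Implication for Subsequent Analyses

Suppose that $Q$ has a density $w\in L^2(P)$ with respect to $P$. Let candidate $j$ also include an estimate $\hat w_j:\mathcal X\to[0,W_j]$ of $w$, fitted on separate data, and set $v_j=\hat w_j/W_j$. We compare a statistic of the imputed values with the same statistic of the hidden true values.

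**Theorem 3.** *Under the conditions of Theorem 1, with probability at least $1-\delta$, simultaneously for all $j$ and all $f\in\mathcal H_j$ with $\|f\|\le1$,*
$$
\left|\frac1m\sum_{i=1}^m\big(f(\tilde x_i,\hat y_i)-f(\tilde x_i,\tilde y_i)\big)\right|\le\|\hat w_j-w\|_{L^2(P)}\sqrt{R_j(g_j,f)+\Delta_j}+6W_j\sqrt{\frac Ln}+3\sqrt{\frac Lm}.
$$

The proof is in Appendix C.

**Double robustness.** Apart from $\Delta_j$, the first term is the usual product bound for a doubly robust estimator built specifically for $f$ from $(g_j,\hat w_j)$ (Robins et al., 1994; Chernozhukov et al., 2018). Here the analyst only averages over the imputed dataset. Poor models supplied for other analyses affect the bound only through $\ln J$. The use of calibration against candidate propensities follows Kim et al. (2022). Theorem 1 supplies the second factor, which is the regression error for the particular analysis.

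**Root-$n$ accuracy.** For fixed $J$ and $\delta$, Lemma 1 gives $\Delta_j=O(n^{-1/2})$ for every bounded kernel. Suppose that $W_j$ is bounded and that both of the analyst's estimates have $L^2$ error $O(n^{-1/4})$. Then the bound is $O(n^{-1/2}+m^{-1/2})$, so the requirement of a common sampler does not change the rate.

If $w$ is known and bounded, the first term vanishes. This covers responses missing completely at random. The joint empirical distribution of the imputed pairs then recovers that of the hidden pairs at this rate in MMD, in any covariate dimension.

## 4 Conclusion and Discussion

We showed that one sampler can inherit the accuracy of many incompatible regression imputers, analysis by analysis. The unavoidable loss is $D_n/n$, up to a logarithm, and it is governed by the family of analyses rather than by the difficulty of estimating the full conditional distribution. In particular, a nearest-neighbour hot deck need not commit to one distance or one neighbourhood size.

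Several limitations remain. (i) Our errors are averaged over the covariate distribution, whereas the bound of Pashmchi et al. (2025) is pointwise. (ii) We assume bounded features and fully observed covariates. (iii) A logarithmic gap remains for kernels whose widths $\rho_D$ do not decay polynomially. (iv) Theorem 3 controls estimation error but does not establish the validity of Rubin's variance estimator. (v) The constants are not optimized, and the method has not been evaluated experimentally.

## A Proof of Theorem 1

The proof uses three ideas from online learning. Multiplicative updates of the form $1+u$ are from Cesa-Bianchi et al. (2007). A negative quadratic term absorbs sampling fluctuations, as in Wintenberger (2017). A deterministic regret bound is reused as a martingale inequality, as in Rakhlin and Sridharan (2017).

For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. For $0\preceq\Lambda\preceq I$ and a self-adjoint trace-class operator $B$, define
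$$
\|B\|_\Lambda:=\|\Lambda^{1/2}B\Lambda^{1/2}\|_{\rm HS},\qquad\chi(\Lambda,B):=\operatorname{tr}(\Lambda B)+\|B\|_\Lambda^2.
$$

*Proof.* Fix $j$ and suppress it from the notation. Let $e_t$ and $h_t$ be the vectors computed at $(x_t,y_t)$. Both belong to $\mathcal C-\mathcal C$, so their norms are at most $1$. Let $\mathbb E_t$, or a bar, denote expectation given the first $t-1$ observations. Set
$$
s_t=e_t\otimes h_t+h_t\otimes e_t,\qquad q_t=h_t\otimes h_t.
$$
Then $s_t-q_t=e_t\otimes e_t-(e_t-h_t)\otimes(e_t-h_t)$, and $e_t-h_t=\Phi(x_t,y_t)-g(x_t)$. The conditional variance of $f(x_t,y_t)$ given $x_t$ cancels in this difference, so
$$
\langle f,(\bar s_t-\bar q_t)f\rangle=R(P_t,f)-R(g,f),\qquad\operatorname{tr}(\bar s_t-\bar q_t)=R(P_t)-R(g).\tag{7}
$$

We split this operator into an observed term and a sampling term:
$$
\eta(\bar s_t-\bar q_t)=B_t+B_t',\qquad B_t:=\eta\big(s_t-\tfrac12q_t\big),\qquad B_t':=\bar B_t-B_t-\tfrac\eta2\bar q_t.\tag{8}
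$$
The trace norms of $B_t$ and $B_t'$ are at most $2.5\eta$ and $5.5\eta$, respectively.

Let $\Lambda_t$ and $\Lambda_t'$ be the operators that Lemma 3 below associates with the sequences $(B_t)$ and $(B_t')$. Both depend only on the first $t-1$ observations. Moreover, $\Lambda_t$ is the operator $U^{-1}$ used by the algorithm in round $t$.

For the observed term, Lemmas 2 and 4(a) give
$$
\sum_t\chi(\Lambda_t,B_t)\le\ln\alpha\le L,\qquad\sum_t\chi(I,B_t)\le\ln\beta\le L,\tag{9}
$$
where $\alpha$ and $\beta$ are the final weights.

For the sampling term, Lemma 4(b) and Markov's inequality show that each of the inequalities
$$
\sum_t\chi(\Lambda_t',B_t')\le L,\qquad\sum_t\chi(I,B_t')\le L\tag{10}
$$
fails with probability at most $e^{-L}$. Hence (10) holds for all $j$, except with probability at most $2Je^{-L}=\delta/6$. We work on this event.

Since $\pm s_t\preceq e_t\otimes e_t+q_t$,
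$$
-B_t\preceq\eta\big(e_t\otimes e_t+\tfrac32q_t\big),\qquad-B_t'\preceq\eta\big(\mathbb E_t[e_t\otimes e_t]+2\bar q_t+e_t\otimes e_t+\tfrac12q_t\big).
$$
We have $4.5\eta\le1$ and $0\in\mathcal C-\mathcal C$. The sum over $t$ of either right side therefore has the form $n\int z\otimes z\,d\nu(z)$, for a probability measure $\nu$ on $\mathcal C-\mathcal C$. Lemma 3, together with (4), (9) and (10), yields
$$
\sum_tB_t\preceq2(\Gamma+L)I,\qquad\sum_tB_t'\preceq2(\Gamma+L)I.
$$
By (7) and (8), for every $f$,
$$
\frac1n\sum_tR(P_t,f)-R(g,f)\le\frac{4(\Gamma+L)}{\eta n}\|f\|^2.
$$
Since $R(\cdot,f)$ is convex, this proves (5).

Finally, $\operatorname{tr}B\le\chi(I,B)$. The second inequalities in (9) and (10) thus give $\sum_t\operatorname{tr}(\bar s_t-\bar q_t)\le2L/\eta$. By (7) and convexity, this proves (6). ∎

### A.1 Weight Bound

**Lemma 2.** *The distributions $P_t(\cdot|x)$ can be chosen measurably so that (3) holds for all $x$ and $y$. For any such choice, every weight $\alpha_j,\beta_j,\gamma_j$ stays in $(0,3eJ]$.*

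*Proof.* The quantities (2) have absolute value at most $1/4$, because $U_j\succeq I$ and $\|Z_j\|\le t-1$ in round $t$. The weights therefore stay positive.

Fix $x$. Let $K\subset\bigoplus_j\mathcal H_j$ be the closed convex hull of the feature vectors $(\Phi_j(x,y))_j$ with $y\in\mathcal Y_0$. By Assumption 2, it contains the feature vector of every $y\in\mathcal Y$. The function (1) is continuous and convex in $\mu=(\mu_j)_j$, so it attains its minimum on the bounded closed convex set $K$.

The left side of (3) is the negative of the derivative of (1) at $\mu$ in the direction $(\Phi_j(x,y)-\mu_j)_j$. At the minimizer it is nonpositive for every $y$. Its supremum over $y$ is continuous in $\mu$, and equals its supremum over the countable set $\mathcal Y_0$.

The finitely supported distributions on $\mathcal Y_0$ with rational probabilities give a dense subset of $K$. One of them therefore satisfies (3). Taking the first such distribution in a fixed enumeration is a measurable choice.

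By (3), the total weight grows by a factor of at most $1+1/n$ in each round. It starts at $3J$, so it never exceeds $3eJ$. ∎

### A.2 Operator Bound

The next lemma is deterministic. Its update is a form of mirror descent with a log-determinant regularizer, which is familiar in online matrix learning (e.g., Christiano, 2014). Clipping the spectrum makes the bound usable in infinite dimensions.

**Lemma 3.** *Let $a\ge2$, and let $B_1,\dots,B_n$ be self-adjoint trace-class operators with operator norm at most $1/2$. Define*
$$
U_0=aI,\qquad U_t=\max(U_{t-1}-B_t,I),\qquad\Lambda_t=U_{t-1}^{-1}.
$$
*If $G\succeq0$ is trace-class and $-\sum_tB_t\preceq G$, then*
$$
\sum_tB_t\preceq\Big(a+2\ln\det(I+G/a)+2\sum_t\chi(\Lambda_t,B_t)\Big)I.
$$

*Proof.* Put $V_t=U_{t-1}-B_t\succeq I/2$ and $N_t=U_t-V_t\succeq0$. By induction, $V_t-aI$ is trace-class, $N_t$ has finite rank, and $U_t-aI$ is trace-class. Write $\ell(U)=\ln\det(U/a)$.

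The operator $\Lambda_t^{1/2}B_t\Lambda_t^{1/2}$ has norm at most $1/2$, and $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$. Hence
$$
\ell(V_t)-\ell(U_{t-1})=\ln\det(I-\Lambda_t^{1/2}B_t\Lambda_t^{1/2})\ge-\chi(\Lambda_t,B_t).
$$
Summing over the eigenvalues $\lambda<1$ of $V_t$ gives
$$
\ell(U_t)-\ell(V_t)=\sum_{\lambda<1}(-\ln\lambda)\ge\sum_{\lambda<1}(1-\lambda)=\operatorname{tr}N_t.
$$
With $N=\sum_tN_t$, these inequalities imply
$$
\operatorname{tr}N\le\ell(U_n)+\sum_t\chi(\Lambda_t,B_t).
$$

On the other hand, $U_n=aI-\sum_tB_t+N\preceq aI+G+N$. By monotonicity and concavity of the log-determinant,
$$
\ell(U_n)\le\ln\det(I+G/a)+\frac{\operatorname{tr}N}a.
$$
Since $a\ge2$, it follows that
$$
\operatorname{tr}N\le2\ln\det(I+G/a)+2\sum_t\chi(\Lambda_t,B_t).
$$
The claim follows from $\sum_tB_t=aI+N-U_n\preceq(a+\operatorname{tr}N)I$. ∎

### A.3 One-Step Bounds

**Lemma 4.** *Let $B_t$ and $B_t'$ be as in (8). Let $0\preceq\Lambda\preceq I$ depend only on the first $t-1$ observations. Then:*

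*(a) $\chi(\Lambda,B_t)\le\ln\big(1+2\eta\langle e_t,\Lambda h_t\rangle\big)$.*

*(b) $\mathbb E_t\exp\chi(\Lambda,B_t')\le1$.*

*Proof.* Put $\kappa=\langle h_t,\Lambda h_t\rangle\le1$. Since $\langle e_t,\Lambda e_t\rangle\le1$,
$$
|\operatorname{tr}(\Lambda s_t)|\le2\sqrt\kappa,\qquad\|s_t\|_\Lambda\le2\sqrt\kappa,\qquad\operatorname{tr}(\Lambda q_t)=\|q_t\|_\Lambda=\kappa.
$$
Thus $|\operatorname{tr}(\Lambda B_t)|$ and $\|B_t\|_\Lambda$ are both at most $2.5\eta\sqrt\kappa$. Note also that $\eta/2=20\eta^2$.

(a) Let $u=\eta\operatorname{tr}(\Lambda s_t)=2\eta\langle e_t,\Lambda h_t\rangle$, so that $u^2\le4\eta^2\kappa$. Then
$$
\chi(\Lambda,B_t)\le u-20\eta^2\kappa+6.25\eta^2\kappa\le u-u^2\le\ln(1+u).
$$

(b) Let $\bar\kappa=\mathbb E_t\kappa$. The operator $\bar B_t-B_t$ has conditional mean zero, and $\|\bar q_t\|_\Lambda\le\bar\kappa\le1$. Therefore
$$
\mathbb E_t\|B_t'\|_\Lambda^2\le6.25\eta^2\bar\kappa+0.25\eta^2\bar\kappa^2\le6.5\eta^2\bar\kappa.
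$$
The same argument gives $\mathbb E_t(\operatorname{tr}\Lambda B_t')^2\le6.5\eta^2\bar\kappa$.

Let $\xi=\chi(\Lambda,B_t')$. The trace norm of $B_t'$ is at most $5.5\eta$, so $|\xi|\le1$ and
$$
\mathbb E_t\xi\le(-20+6.5)\eta^2\bar\kappa,\qquad\mathbb E_t\xi^2\le13\big(1+(5.5\eta)^2\big)\eta^2\bar\kappa\le13.5\eta^2\bar\kappa.
$$
The claim follows from $e^\xi\le1+\xi+\xi^2$. ∎

## B Proof of Theorem 2

We construct two analyses, each easy for kNNSampler, whose difference is hard to estimate. A sampler acts linearly on analyses, so it cannot be accurate on both.

*Proof.* Since $D<D_n$, we have $1\ge\rho_D>D/\sqrt n$. In particular, $D<\sqrt n$.

**Response values.** Choose $z_+,z_-\in\mathcal Y$ whose feature vectors are at distance $2c\in[1/2,1]$. Translating $\Phi$ does not change the errors of a sampler. We may therefore assume that $\Phi(z_\pm)=\pm cf_0$ for a unit vector $f_0$. Then $\|\Phi(y)\|\le1$ for all $y$.

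Let $\phi(y)$ be the projection of $\Phi(y)$ onto $f_0^\perp$. Choose $z_1,\dots,z_D\in\mathcal Y$ so that the parallelepiped spanned by $\phi(z_1),\dots,\phi(z_D)$ has at least half the supremal volume. This supremum is positive because $\rho_D>0$.

Let $r_i$ be the distance from $\phi(z_i)$ to the span of the other $D-1$ vectors. Replacing $z_i$ by any $y$ can at most double the volume. Hence every $\Phi(y)$ is within $2r_i$ of the $D$-dimensional space spanned by $f_0$ and those vectors. Consequently,
$$
r_i\ge\rho_D/2>D/(2\sqrt n).
$$

**Analyses.** Let $\phi_1^*,\dots,\phi_D^*$ be the basis dual to $\phi(z_1),\dots,\phi(z_D)$ in their span, so that $\|\phi_i^*\|=1/r_i$. Put $\varepsilon^2=D/(64n)$. For $\sigma\in\{\pm1\}^D$, define
$$
\psi_\sigma=\varepsilon\sum_i\sigma_i\phi_i^*.
$$
As a function, $\psi_\sigma$ equals $\varepsilon\sigma_i$ at $z_i$ and vanishes at $z_\pm$. For uniformly random $\sigma$,
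$$
\mathbb E\|\psi_\sigma\|^2=\varepsilon^2\sum_ir_i^{-2}\le\frac1{16}.
$$
Call $\sigma$ *good* if $\|\psi_\sigma\|\le1$. At least $15/16$ of the sign vectors are good. For each good $\sigma$, put the following two pairs in the list:
$$
f_\sigma=\frac{f_0+\psi_\sigma}2\ \text{ with }k=n,\qquad f_\sigma'=\frac{\psi_\sigma}2\ \text{ with }k=\Big\lfloor\frac n{2D}\Big\rfloor.
$$

**Distributions.** Let $x$ be uniform on $\{1,\dots,D\}$, and write $b_i=f_0(z_i)\in[-1,1]$. Define
$$
P_\sigma(z_i|i)=\frac1{16},\qquad P_\sigma(z_\pm|i)=\frac{15}{32}\mp\frac{b_i+\varepsilon\sigma_i}{32c}.
$$
The last two probabilities are at least $7/32$. Direct calculation gives
$$
\mathbb E_\sigma[f_0(y)\mid x=i]=-\frac{\varepsilon\sigma_i}{16},\qquad\mathbb E_\sigma[\psi_\sigma(y)\mid x=i]=\frac{\varepsilon\sigma_i}{16}.
$$

**Errors of kNNSampler.** Let $\sigma$ be good. Under $P_\sigma$, the conditional mean of $f_\sigma$ is identically zero. With $k=n$, the expected error is therefore $\operatorname{Var}(f_\sigma(y))/n\le1/n$.

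For $f_\sigma'$, we have $|f_\sigma'(y)|\le\varepsilon/2$ almost surely and $k\ge n/(4D)$. If at least $k$ observations have covariate $i$, the estimate at $i$ is unbiased, with variance at most $\varepsilon^2/(4k)\le\varepsilon^2D/n$. By Chebyshev's inequality, there are fewer than $k$ such observations with probability at most $4D/n$. In that case the squared error is at most $\varepsilon^2$. The expected error is thus at most $5\varepsilon^2D/n\le1/n$.

**Error of an arbitrary sampler.** Flipping $\sigma_i$ changes each of $P_\sigma(z_\pm|i)$ by at most $\varepsilon/4$. The chi-square divergence between the two conditional laws at $i$ is therefore at most $\varepsilon^2$. The Kullback–Leibler divergence between the two laws of the sample is at most $2n\varepsilon^2/D=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. For uniform $\sigma$, every estimator of $\sigma_i$ is hence wrong with probability at least $7/16$.

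Estimate $\sigma_i$ by the negative of the sign of $\int f_0\,d\hat P(\cdot|i)$, breaking ties arbitrarily. Sign vectors that are not good have probability at most $1/16$. So, for some good $\sigma$, the expected fraction of wrong signs is at least $1/4$. Each wrong sign implies an error of at least $\varepsilon/16$ at that covariate. Thus
$$
\mathbb E_\sigma R(\hat P,f_0)\ge2^{-10}\varepsilon^2.
$$
Since $f_0=2f_\sigma-2f_\sigma'$, we have $R(\hat P,f_0)\le8R(\hat P,f_\sigma)+8R(\hat P,f_\sigma')$. One of the two analyses therefore has expected error at least $2^{-14}\varepsilon^2=2^{-20}D/n$. ∎

## C Proof of Theorem 3

We use the following case of Pinelis (1994, Theorem 3.5). A sum of $n$ Hilbert-space martingale differences, each of norm at most $2$, has norm at most $\sqrt{8nL}$ with probability at least $1-2e^{-L}$.

*Proof.* Fix $j$ and suppress it. Let $Z_t=\sum_{i\le t}v(x_i)e_i$, and let $u_t''$ be the last quantity in (2) at round $t$. Expanding $\|Z_t\|^2$ gives
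$$
\frac{\|Z_t\|^2}{4(n+t)}-\frac{\|Z_{t-1}\|^2}{4(n+t-1)}\le u_t''-\frac{\|Z_{t-1}\|^2}{4(n+t)^2}+\frac1{4n}\le u_t''-(u_t'')^2+\frac1{4n}.
$$
The right side is at most $\ln(1+u_t'')+1/(4n)$. Summing over $t$ and using Lemma 2,
$$
\frac{\|Z_n\|^2}{8n}\le\ln(3eJ)+\frac14\le L.
$$

Write $\hat\mu(x)=\int\Phi(x,y)\,d\hat P(y|x)$. Then $\int v(\theta-\hat\mu)\,dP=n^{-1}\sum_t\mathbb E_t[v(x_t)e_t]$. Apply Pinelis's inequality to $v(x_t)e_t-\mathbb E_t[v(x_t)e_t]$. Except with probability $2e^{-L}$,
$$
\Big\|\int v(\theta-\hat\mu)\,dP\Big\|\le2\sqrt{8L/n}\le6\sqrt{L/n}.\tag{11}
$$

Given the observed pairs, the vectors $\Phi(\tilde x_i,\hat y_i)-\Phi(\tilde x_i,\tilde y_i)$ are i.i.d. and have norm at most $1$. Except with probability $2e^{-L}$, their average is within $3\sqrt{L/m}$ of their mean. This mean equals
$$
\int w(\hat\mu-\theta)\,dP=\int(w-\hat w)(\hat\mu-\theta)\,dP+W\int v(\hat\mu-\theta)\,dP.
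$$
Take the inner product with $f$. By the Cauchy–Schwarz inequality and (5), the first term is at most $\|w-\hat w\|_{L^2(P)}\sqrt{R(g,f)+\Delta}$ in absolute value. The second is bounded by (11).

Over all $j$, the total failure probability is at most $\delta/6+4Je^{-L}\le\delta$. ∎

## D Remaining Proofs

### D.1 Proof of Lemma 1

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int z\otimes z\,d\nu(z)$. Their sum is at most $1$. The log-determinant in (4) is therefore at most $n/a$, and $a=\lceil\sqrt n\rceil+1$ gives $\Gamma\le2\sqrt n+2$.

If $\mathcal C$ lies within $\rho$ of an affine subspace, then $\mathcal C-\mathcal C$ lies within $2\rho$ of the parallel linear subspace. Hence $\sum_{i>D}\lambda_i\le4\rho_D^2$. With $D=D_n$ and $a=2D$, the log-determinant is at most
$$
D\ln(1+n)+2n\rho_D^2/D\le D\ln(1+n)+2D.
$$
This proves the first bound.

If $\rho_D\asymp D^{-r}$, the definition gives $D_n\asymp n^{1/(2+2r)}$. Also $\lambda_{2D}\le4\rho_D^2/D$, so $\lambda_i=O(i^{-1-2r})$ uniformly in $\nu$. It follows that $\sum_i\ln(1+n\lambda_i/a)=O((n/a)^{1/(1+2r)})$. Taking $a=2D_n$ gives $\Gamma=O(D_n)$. ∎

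### D.2 Proof of Corollary 1

Subtract a constant from $f$ so that it lies in the unit ball. Let $r_k$ be the distance from an independent covariate to its $k$-th nearest neighbour, for the distance in the statement. The bias–variance decomposition gives
$$
\mathbb E\,R(\hat P_k,f)\le1/k+\lambda^2\,\mathbb E\,r_k^2.
$$
For $r\le1$ with $ncr^d\ge2k$, the Chernoff bound gives $\Pr(r_k>r)\le e^{-ncr^d/8}$. Integrating yields $\mathbb E\,r_k^2=O((k/n)^{2/d})$. With $k=\lceil n^{2/(2+d)}\rceil$, the expected error is $O(n^{-2/(2+d)})$.

Let $y^\circ$ be the rounded response, and put $\tau^2=\mathbb E\big[\,|y-y^\circ|\ \big|\ \mathcal Y_0\big]$. The nearest-neighbour distances among $n+1$ points of $[0,1]$ sum to at most $2$. By exchangeability, $\mathbb E\tau^2\le2/(n+1)$.

Since $\|\Phi(y)-\Phi(y^\circ)\|^2=|y-y^\circ|$, rounding changes the regression function of $f$ by at most $\tau$ in $L^2(P)$. Apply Theorem 1 to the rounded data, conditionally on the first $n$ pairs, with $J=Mn$ and $\delta=1/(2n)$. The triangle inequality gives
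$$
\sqrt{R(\hat P,f)}\le\sqrt{R(\hat P_k,f)}+\sqrt\Delta+2\tau,\qquad\Delta=O\Big(n^{-2/3}+\frac{\ln M}n\Big).
$$
On the failure event, $R(\hat P,f)\le1$. Squaring, taking expectations and using $d\ge1$ completes the proof. ∎

### D.3 Proof of Proposition 1

Divide $[0,1]$ into intervals $I$ of length $b=1/\lceil n^{1/(2+p)}\rceil\le1/2$. Let $\tau_I(t)$ be the distance from $t$ to $\mathbb R\setminus I$. Set
$$
\theta^{(l)}=\tfrac12+\sum_I\sigma_{l,I}\tau_I,
$$
with independent uniform signs $\sigma_{l,I}$. These functions are 1-Lipschitz and take values in $[1/4,3/4]$.

Let $I_l$ be the interval containing $x^{(l)}$. Consider the covariates $x$ such that $\tau_{I_l}(x^{(l)})\ge(1-\frac1{4p})\frac b2$ for every $l$. They form a set of measure $(4p)^{-p}$. Fix such an $x$ and the observed covariates. The donor probabilities $\pi_i$ do not depend on the signs. There are two cases.

*Case 1: for some $l$, the donors with $x_i^{(l)}\notin I_l$ have total probability at least $1/(2p)$.* The coefficient of $\sigma_{l,I_l}$ in the bias for $y^{(l)}$ then has absolute value at least $b/(8p)$. The squared bias, averaged over the signs, is at least $b^2/(8p)^2$.

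*Case 2: there is no such $l$.* The $N$ donors in the cube $\prod_lI_l$ then have total probability at least $1/2$, so $\sum_i\pi_i^2\ge1/(4N)$. The variance of each coordinate estimate is at least $3/(64N)$.

By Markov's inequality, $N\le2nb^p$ with probability at least $1/2$. Integrating over $x$, the sum over $l$ of the expected errors, averaged over the signs, is at least
$$
\frac{(4p)^{-p}}2\min\Big\{\frac{b^2}{(8p)^2},\ \frac3{128\,nb^p}\Big\}.
$$
Both terms in the minimum are at least a constant depending on $p$ times $n^{-2/(2+p)}$. Some choice of signs and some $l$ therefore satisfy the claimed bound. ∎
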